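# Weak Supervision Model Selection via Pairwise Fréchet Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fréchet bounds evaluate a weakly supervised model without ground truth labels, but they are hard to estimate when the weak labels take many values. We ask how much unlabeled data is needed to *choose* a model. Suppose there are $n$ examples, $M$ candidates and $S$ weak label patterns, and some candidate has worst-case regret at most $r$. For any fixed number of classes, and under a mild restriction on $M$, we show that the minimax regret has order

$$\rho+\sqrt{\rho\,\min\Big\{1,\frac{S}{n\log n}\Big\}},\qquad \rho=r+\sqrt{\frac{\log M}{n}}.$$

Selection is therefore possible even when the bounds cannot be estimated consistently. If one of two candidates dominates the other, regret of order $n^{-1/4}$ is attainable for every $S$, and this exponent is optimal. Applying the empirical bounds to differences of models is optimal within a factor $\sqrt{\log n}$, and an explicit counting statistic removes that factor. In contrast, ranking models by their own bounds can incur regret near $1/2$ when $r$ is arbitrarily small. No ranking of any kind improves on order $\sqrt r$, even with unlimited data.

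## 1 Introduction

Programmatic weak supervision replaces the label $Y$ of an example $X$ by a vector $Z$ of noisy votes, together with a *label model* for $P_{Y\mid Z}$ [2]. Maia Polo et al. [1] evaluate a classifier in this setting by the range of its performance over all compatible joint distributions. They also study model selection empirically, choosing the largest lower bound, upper bound, or average of the two. Among the limitations, they note that convergence may be slow when $Z$ takes many values. This situation is common, since $m$ binary labelers that can abstain produce up to $3^m$ patterns.

We ask: *how many unlabeled examples does it take to choose a model well, and must the bounds be estimated in order to do so?*

**Regret over the Fréchet class:** Let $\mathcal Y$ and $\mathcal Z$ be finite, and let $\Pi$ be the set of laws of $(X,Y,Z)$ that agree with $P_{X,Z}$ and $P_{Y\mid Z}$. For a bounded measurable $g$, the Fréchet bounds are

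$$L(g)\triangleq\inf_{\pi\in\Pi}\mathbb E_\pi g(X,Y,Z),\qquad U(g)\triangleq\sup_{\pi\in\Pi}\mathbb E_\pi g(X,Y,Z).$$

We identify a model with its metric $g$, which takes values in $[0,1]$. The accuracy of a classifier $h$ corresponds to $g=\mathbf 1[h(x)=y]$. Given a finite set $\mathcal H$ of models, the largest loss from choosing $g$ that is compatible with the marginals is

$$\operatorname{Reg}(g)\triangleq\sup_{\pi\in\Pi}\Big\{\max_{g'\in\mathcal H}\mathbb E_\pi g'-\mathbb E_\pi g\Big\}=\max_{g'\in\mathcal H}U(g'-g).$$

Unlimited unlabeled data would achieve $r^*\triangleq\min_{g\in\mathcal H}\operatorname{Reg}(g)$. This number can be zero even when every interval $[L(g),U(g)]$ is wide. A *selection rule* receives $\mathcal H$, the label model and $n$ i.i.d. draws $(X_i,Z_i)$. It returns an element of $\mathcal H$, possibly at random.

**Contributions:**

1. We determine the minimax regret of selection rules, including the logarithm, for every fixed number of classes (Corollary 3.2). The upper bound holds for all bounded metrics, and the lower bound holds already for accuracy.
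2. We prove an oracle inequality for the empirical bounds applied to pairs of models (Theorem 2.4). It requires no condition on $P_{X,Z}$ and remains informative when those bounds are inconsistent.
3. We show that scoring models one at a time cannot achieve these guarantees (Proposition 2.1 and Theorem 2.2).

### 1.1 Related work

**Decisions under partial identification:** Minimax regret goes back to Savage [3] and is a standard criterion for partially identified problems [4, 5, 6]. Guerdan et al. [7] show, for confounded policy comparisons, that bounding a difference directly is tighter than subtracting two intervals. We use the same principle. It is known that minimax regret depends on the set of alternatives and can produce cycles [8], and that a single nominal scenario can approximate it in some models [9]. Theorem 2.2 quantifies the cycles in the Fréchet class. We know of no earlier minimax rate for the selection problem above.

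**Estimating bounds and other functionals:** The limit theory of [1] keeps $\mathcal Z$ fixed. Inference for conditional transport bounds is developed in [10, 11]. For large $\mathcal Z$, the closest sharp result is the rate of Jiao, Han and Weissman [12] for the $L_1$ distance, which we compare with ours in Section 3. Tolerant distribution testing [13] exhibits a similar trade-off between a tolerance and a squared accuracy, although its sample size always grows with the alphabet. Our alternating weights follow the smoothed Good–Toulmin estimators of [14]. Our lower bound uses Poisson moment matching as in [12, 15].

### 1.2 Notation

Write $K=|\mathcal Y|\ge2$, $S=|\mathcal Z|$ and $q_{yz}=\mathbb P(Y=y\mid Z=z)$. Values of $Z$ are called *patterns*. Throughout, $|\mathcal H|\le M$ with $M\ge2$. The label model score is

$$I(g)\triangleq\mathbb E\sum_yq_{yZ}\,g(X,y,Z).$$

It is the mean of $g$ when $X$ and $Y$ are independent given $Z$, so $L\le I\le U$. Replacing $P_{X,Z}$ by the empirical distribution gives $\hat L,\hat I,\hat U$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and a subscript $K$ allows dependence on $K$.

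## 2 Selecting models without labels

We first examine rules that score each model separately. We then turn to pairwise comparisons and analyze two ways of making them. The proofs are in Appendices A–C.

### 2.1 Scoring models one at a time

In this subsection $P_{X,Z}$ is known, the labels are binary, and the metric is accuracy.

**Proposition 2.1.** *For every $r\in(0,1/3)$ there is a problem with two classifiers and $r^*=r$ in which one classifier has strictly larger $L$, strictly larger $U$, and regret $(1-r)/2$.*

All three bound-based strategies of [1] choose that classifier. Other scores can do better, but only up to a point. A *ranking* is a total order on classifiers that may depend on $P_{X,Z}$ and the label model, but not on $\mathcal H$. Any score with a fixed way of breaking ties gives a ranking.

**Theorem 2.2.** *For every integer $m\ge5$ there are marginals for which the following holds. For every ranking, some pair of classifiers has $r^*=2/(m(m+1))$, while its higher-ranked member has regret $(m-1)r^*\ge\sqrt{r^*}$.*

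### 2.2 Comparing models in pairs

The direct empirical version of minimax regret is

$$\hat g\in\arg\min_{g\in\mathcal H}\ \max_{g'\in\mathcal H}\hat U(g'-g).\tag{1}$$

Each term is a convex program of the kind solved in [1]. These terms can be severely biased. For example, if no pattern is observed twice, then $\hat L=\hat I=\hat U$ whatever the true width. The next lemma shows that they are nevertheless informative relative to the *opposite* endpoint. Let

$$\Lambda_n\triangleq\tfrac1n\,\mathbb E\big|\{Z_1,\dots,Z_n\}\big|\le\min\{1,S/n\}$$

be the expected number of distinct patterns per example.

**Lemma 2.3.** *Let $D$ take values in $[-1,1]$, and put $G=\mathbb E\hat U(D)-L(D)$. For every $n\ge1$,*

$$0\le G\le U(D)-L(D)\le 2G+2\sqrt{K\Lambda_nG}.$$

When $D$ is the best model minus the selected one, $L(D)\ge-r^*$ holds automatically. Thus $L(D)$ never has to be estimated, and a small value of $\hat U(D)$ is enough to control $U(D)$.

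**Theorem 2.4.** *Let $\bar\rho=r^*+\sqrt{8\log(2M^2)/n}$. Rule (1) satisfies*

$$\mathbb E\operatorname{Reg}(\hat g)\le4\bar\rho+\sqrt{8K\Lambda_n\bar\rho}.$$

*A maximizer of $\hat I$ over $\mathcal H$ satisfies the same inequality with $1$ in place of $\Lambda_n$.*

The second rule is the label model strategy in the experiments of [1]. Its guarantee does not assume conditional independence.

### 2.3 Gaining a logarithm

For each $z$, fix a label $y_z$ maximizing $q_{yz}$. For a difference $D=g'-g$ and $y\ne y_z$, set

$$\phi_{yz}(x)\triangleq D(x,y,z)-D(x,y_z,z)\in[-2,2].$$

For an array of functions $f_{yz}(t)$, write $\langle f\rangle\triangleq\sum_z\sum_{y\ne y_z}\int_{-2}^2f_{yz}(t)\,dt$.

Draw $N\sim\operatorname{Poisson}(n/2)$. If $N>n$, return any model. Otherwise draw artificial labels $\tilde Y_i\sim q_{\cdot Z_i}$ independently and count

$$\begin{aligned}
A_{yz}(t)&=\#\{i\le N: Z_i=z,\ \phi_{yz}(X_i)\le t,\ \tilde Y_i=y\},\\
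B_{yz}(t)&=\#\{i\le N: Z_i=z,\ \phi_{yz}(X_i)>t\}.
\end{aligned}$$

With $\ell=\lfloor(\log_2n)/12\rfloor$, define

$$T_\ell(A,B)\triangleq\frac{AB}{A+B-1}\left[1+(-1)^{A+B}\binom{\ell}{A+B-1}\right],$$

where $T_\ell=0$ if $AB=0$. Finally, put

$$\hat\Gamma(D)\triangleq\frac2n\langle T_\ell(A,B)\rangle,\qquad \tilde U(D)\triangleq\hat I(D)+\frac{\hat\Gamma(D)}{4K^2}.$$

Let $\tilde g$ be given by (1) with $\tilde U$ in place of $\hat U$. The counts are step functions of $t$, so the integrals can be computed by sorting.

**Theorem 2.5.** *If $n\ge2$ and $\log M\le\sqrt n$, then*

$$\mathbb E\operatorname{Reg}(\tilde g)\lesssim_K\bar\rho+\sqrt{\frac{\bar\rho\,S}{n\log n}}.$$

## 3 The minimax rate of model selection

### 3.1 A matching lower bound

Define

$$\mathfrak R\triangleq\sup_{q,\,\mathcal H}\ \inf_{\text{rules }\hat g}\ \sup_{P_{X,Z}:\ r^*\le r}\mathbb E\operatorname{Reg}(\hat g),\qquad\rho\triangleq r+\sqrt{\frac{\log M}n}.$$

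The outer supremum runs over problems with $K$ classes, $S$ patterns and at most $M$ models.

**Theorem 3.1.** *Let $n\ge2$, $0\le r\le1$ and $1\le\log_2M\le\min\{S-1,\sqrt n\}$. Then*

$$\mathfrak R\gtrsim\min\left\{1,\ \rho+\sqrt{K\rho\,\min\Big\{1,\frac S{n\log n}\Big\}}\right\}.$$

*This holds for the accuracy of deterministic classifiers on a finite feature space, with $Z$ a function of $X$.*

In the hard instances, two classifiers predict a rare label about equally often. One spreads these predictions over many patterns, so most of them could be correct. The other concentrates them in a few patterns, where the label model forces most of them to be wrong. Moment matching hides which classifier is which. Appendix D gives the proof.

Using rule (1) when $S>n\log n$, and $\tilde g$ otherwise, gives our main result. Neither rule needs to know $r$.

**Corollary 3.2.** *Under the conditions of Theorem 3.1,*

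$$\mathfrak R\asymp_K\rho+\sqrt{\rho\,\min\Big\{1,\frac S{n\log n}\Big\}}.$$

When $n\log n\le S$, Theorems 2.4 and 3.1 give $\mathfrak R\asymp\min\{1,\sqrt{K\rho}\}$ with absolute constants. In that range, the label model strategy is already minimax rate optimal.

### 3.2 Selection versus estimation

Fix $K$ and take $M=2$.

**A dominant candidate:** If $r=0$, then

$$\mathfrak R\asymp_K\begin{cases}n^{-1/2},&2\le S\le\sqrt n\log n,\\ n^{-3/4}\sqrt{S/\log n},&\sqrt n\log n\le S\le n\log n,\\ n^{-1/4},&S\ge n\log n.\end{cases}$$

**A nearly dominant candidate:** Let $r>0$ be small. Regret $O(\sqrt r)$ is reached with $r^{-4}$ examples, regardless of $S$. Regret $o(\sqrt r)$ requires $n\log n\gg S$. Regret $O(r)$ is attainable exactly when $n\gtrsim_K r^{-2}$ and $n\log n\gtrsim_K S/r$.

**The cost of estimation:** For binary labels with $q_{yz}=1/2$ and $\mathbb P(h(X)=1)=1/2$, the upper bound on accuracy is

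$$1-\tfrac14\|P_{Z\mid h=1}-P_{Z\mid h=0}\|_1.$$

By [12, Theorem 3], its minimax root mean squared error is at least of order $\sqrt{S/(n\log n)}$ when $n\gtrsim S/\log S$ and $\log n\lesssim\log S$. The corresponding term in Corollary 3.2 is smaller by the factor $\sqrt\rho$. In particular, at $S\asymp n\log n$ the bound cannot be estimated uniformly consistently, while the selection regret with a dominant candidate tends to zero.

## 4 Discussion

### 4.1 Extensions

Suppose the rules use a label model $\hat q$, fitted on separate data, with $\mathbb E_Z\,d_{\rm TV}(\hat q_{\cdot Z},q_{\cdot Z})\le\delta$. By the dual formula (2) below, every $U(g'-g)$, and hence every regret, changes by at most $2\delta$. Theorems 2.4 and 2.5 then hold with $r^*+2\delta$ in place of $r^*$ and an additional term $2\delta$.

The smoothed programs of [1] differ from $\hat U$ by at most $\varepsilon\log K$, where $\varepsilon$ is the smoothing parameter. Using them in (1) adds that amount to $\bar\rho$.

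### 4.2 Limitations

If $K$ grows and $n\log n>S$, our results determine $\mathfrak R$ only within a factor $O(\sqrt{\log n})$. We have not optimized the constant multiplying $r^*$. The guarantees concern the worst law in $\Pi$, and the regret under the true law may be much smaller. We report no experiments, and the logarithmic gain of Theorem 2.5 may matter only for very large samples.

## References

1. F. Maia Polo, S. Maity, M. Yurochkin, M. Banerjee and Y. Sun. Weak supervision performance evaluation via partial identification. *NeurIPS*, 2024. arXiv:2312.04601.
2. A. Ratner, C. De Sa, S. Wu, D. Selsam and C. Ré. Data programming: creating large training sets, quickly. *NeurIPS*, 2016.
3. L. J. Savage. The theory of statistical decision. *JASA*, 1951.
4. C. F. Manski. Minimax-regret treatment choice with missing outcome data. *J. Econometrics*, 2007.
5. N. Kallus and A. Zhou. Minimax-optimal policy learning under unobserved confounding. *Management Science*, 2021.
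6. J. L. Montiel Olea, C. Qiu and J. Stoye. Decision theory for treatment choice problems with partial identification. arXiv:2312.17623.
7. L. Guerdan, A. Coston, K. Holstein and Z. S. Wu. Predictive performance comparison of decision policies under confounding. *ICML*, 2024.
8. E. Anderson and S. Zachary. Minimax decision rules for planning under uncertainty. arXiv:2203.01420.
9. A. Kasperski and P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Inform. Process. Lett.*, 2006.
10. W. Ji, L. Lei and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
11. S. Lin, Z. Gao, J. Blanchet and P. Glynn. Statistical inference in causal partial identification with smooth densities. arXiv:2602.20681.
12. J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory*, 2018. arXiv:1705.00807.
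13. C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.
14. A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
15. Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
16. G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.

## A Proofs for the ranking results

**Proof of Proposition 2.1.** Put $w=(1+r)/4$. Points $1,2,3$ have mass $w$ each and share a pattern in which $Y=1$ has probability $1/3$. Point $4$ has mass $w-r$ and its own pattern, in which $Y=1$ surely. Let $h$ predict $1$ exactly on $\{1\}$, and $h'$ exactly on $\{1,2,4\}$.

The set $\Pi$ has three vertices, according to which of the first three points has label $1$. At these vertices, the accuracies of $h$ are $(3w,w,w)$, and those of $h'$ are $(3w-r,3w-r,w-r)$. Both bounds of $h$ therefore exceed those of $h'$ by $r$. The regret of $h$ is $2w-r=(1-r)/2$, and that of $h'$ is $r$. ∎

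**Proof of Theorem 2.2.** Let $X=(Z,i)$ be uniform on $\{0,\dots,m\}\times\{1,\dots,m\}$, and let $q_{1z}=1/m$. Each point has mass $w=1/(m(m+1))$, and each pattern contains mass $w$ of label $1$. For $j$ modulo $m+1$, set

$$h_j(z,i)=\mathbf 1\big[i\le (z+j)\bmod(m+1)\big].$$

Passing from $h_j$ to $h_{j+1}$ changes one prediction from $0$ to $1$ in each of $m$ patterns. In the remaining pattern, it changes all $m$ predictions from $1$ to $0$. Thus $\mathbb E[h_{j+1}-h_j]=0$, and the gain in accuracy is $2\mathbb E_\pi[(h_{j+1}-h_j)Y]$.

Each of the first $m$ patterns contributes an arbitrary amount in $[0,2w]$, and the last contributes $-2w$. The gain therefore ranges over $[-2w,2(m-1)w]$. Let $h_j$ be the highest-ranked of the $m+1$ classifiers and take $\mathcal H=\{h_j,h_{j+1}\}$. Then $r^*=2w$, and $h_j$ has regret $2(m-1)w$. This is at least $\sqrt{2w}$ for $m\ge5$. ∎

## B Proofs for the pairwise rule

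The duality theorem of [1, Section 2.1] states that, for any $P_{X,Z}$ and bounded measurable $D$,

$$L(D)=\max_{a\in\mathbb R^{K\times S}}\mathbb E\Big[\min_y\{D(X,y,Z)+a_{yZ}\}-\sum_yq_{yZ}a_{yZ}\Big].\tag{2}$$

If $|D|\le1$, we may restrict to $a\in[0,2]^{K\times S}$. Indeed, subtracting $\min_ya_{yz}$ from each column changes nothing. Truncating at $2$ then preserves the inner minimum and cannot decrease the objective. With this restriction the integrand lies in $[-3,1]$. Since $\hat U(D)=-\hat L(-D)$, replacing one observation changes $\hat U(D)$ by at most $4/n$.

**Proof of Lemma 2.3.** Formula (2) expresses $\hat U(D)$ as a minimum of sample averages. Hence $\mathbb E\hat U(D)\le U(D)$, which is the second inequality.

Let $a\in[0,2]^{K\times S}$ attain (2), and put

$$F(x,y,z)=D(x,y,z)+a_{yz}-\min_{y'}\{D(x,y',z)+a_{y'z}\}\in[0,4].$$

Then $\mathbb E_\pi D=L(D)+\mathbb E_\pi F$ for all $\pi\in\Pi$. Under every empirical coupling, the integral of $D-F$ is the sample average of the integrand in (2). Consequently $G=\mathbb E\hat U(F)\ge0$.

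Fix $\pi\in\Pi$ and write $\eta_y(x,z)=\pi(Y=y\mid x,z)$. We omit cells with $q_{yz}=0$, which carry no mass. Let $N_z$ count the observations with pattern $z$. For observed patterns, set

$$\bar\eta_{yz}=\frac1{N_z}\sum_{i:Z_i=z}\eta_y(X_i,z).$$

Assign observation $i$, whose pattern is $z$, to label $y$ with weight

$$\eta_y(X_i,z)\,\frac{q_{yz}}{q_{yz}+\bar\eta_{yz}}.$$

Each observation uses total weight at most $1$, and each cell $(y,z)$ receives at most $N_zq_{yz}$. The unused weights can be matched within each pattern to complete an empirical coupling. Because $F\ge0$,

$$\hat U(F)\ge\frac1n\sum_{i,y}F(X_i,y,Z_i)\,\eta_y(X_i,Z_i)\,\frac{q_{yZ_i}}{q_{yZ_i}+\bar\eta_{yZ_i}}.$$

Let $e_z=\mathbb E[1/N_z\mid Z_1=z]$ and $w_{yz}=e_z/q_{yz}$. Given $(X_i,Z_i)=(x,z)$, the mean of $\bar\eta_{yz}$ is at most $q_{yz}+e_z$. This is because observation $i$ contributes at most $1$ to the sum, while each other observation in the pattern contributes $q_{yz}$ on average. Jensen's inequality gives

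$$G\ge\mathbb E_\pi\frac{F}{2+w_{YZ}}.$$

The sum $\sum_i1/N_{Z_i}$ counts distinct patterns, so $\mathbb E e_Z=\Lambda_n$ and $\mathbb E_\pi w_{YZ}\le K\Lambda_n$. By Cauchy–Schwarz,

$$(\mathbb E_\pi F)^2\le G\;\mathbb E_\pi[F(2+w_{YZ})]\le G\,(2\mathbb E_\pi F+4K\Lambda_n).$$

Thus $\mathbb E_\pi F\le2G+2\sqrt{K\Lambda_nG}$. Take the supremum over $\pi$. ∎

**Proof of Theorem 2.4.** For deterministic $D$, write $\bar U(D)=\mathbb E\hat U(D)$. Let $\xi$ be the maximum of $|\hat U-\bar U|$ over differences of models. McDiarmid's inequality and the sub-Gaussian maximal inequality give $\mathbb E\xi\le\sqrt{8\log(2M^2)/n}$.

Let $g^*$ attain $r^*$, and put $D=g^*-\hat g$. The definition of $r^*$ and the subadditivity of $U$ give

$$L(D)=-U(\hat g-g^*)\ge-r^*,\qquad \operatorname{Reg}(\hat g)\le r^*+U(D).\tag{3}$$

By (1) and $\bar U\le U$,

$$\bar U(D)\le\max_{g'}\hat U(g'-\hat g)+\xi\le\max_{g'}\hat U(g'-g^*)+\xi\le r^*+2\xi.$$

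Lemma 2.3 holds for each of the finitely many differences, and so for $D$. It yields

$$\begin{aligned}U(D)&\le2\bar U(D)-L(D)+2\sqrt{K\Lambda_n(\bar U(D)-L(D))}\\&\le3r^*+4\xi+\sqrt{8K\Lambda_n(r^*+\xi)}.\end{aligned}$$

Combine this with (3) and take expectations, using the concavity of the square root.

Maximizing $\hat I$ is the same as using $\hat I$ in (1). Its mean $I$ equals the mean of $\hat U$ for a sample of size one, and $\Lambda_1=1$. The same argument therefore proves the second claim. ∎

## C Proof of the logarithmic gain

**Proof of Theorem 2.5.** Extend the sample to an infinite i.i.d. sequence, so that the counts are defined for all $N$. We analyze the rule that uses them for every $N$. It differs from $\tilde g$ with probability at most $\mathbb P(N>n)\le2/n\lesssim\bar\rho$.

For a fixed difference $D$, set

$$u_{yz}(t)=q_{yz}\,\mathbb P(Z=z,\ \phi_{yz}(X)\le t),\qquad v_{yz}(t)=\mathbb P(Z=z,\ \phi_{yz}(X)>t).$$

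For each $(y,z,t)$, the counts $A$ and $B$ are independent Poisson variables with means $nu/2$ and $nv/2$. Put

$$n'=(\ell+1)n/2\gtrsim n\log n,\qquad\gamma=\min\{u,v,n'uv\},\qquad\Gamma(D)=\mathbb E\hat\Gamma(D).$$

Lemma C.2 below gives $\langle\gamma\rangle\lesssim\Gamma\le2\langle\gamma\rangle$. We also have $\gamma\le u\wedge v\le\gamma+\sqrt{\gamma/n'}$ and $\langle1\rangle\le4KS$. Lemma C.1 and Cauchy–Schwarz therefore give

$$0\le\Gamma\le2K^2(U-I),\qquad U-I\lesssim\Gamma+\sqrt{\frac{KS\,\Gamma}{n\log n}}.\tag{4}$$

By Lemma C.3 and Hoeffding's inequality, there is a random $\zeta\ge0$ with $\mathbb E\zeta\lesssim_K\sqrt{(\log M)/n}$ such that every difference of models satisfies

$$|\hat\Gamma-\Gamma|\le\Gamma/2+\zeta,\qquad|\hat I-I|\le\zeta.$$

Together with (4), this implies

$$I+\frac{\Gamma}{8K^2}-2\zeta\le\tilde U\le U+2\zeta.$$

Now take $D=g^*-\tilde g$. The definition of the rule gives $\tilde U(D)\le\max_{g'}\tilde U(g'-g^*)\le r^*+2\zeta$. Hence

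$$I(D)+\frac{\Gamma(D)}{8K^2}\le r^*+4\zeta.$$

The inequalities (3) hold for any selected model, so $I(D)\ge L(D)\ge-r^*$. It follows that $\Gamma(D)\lesssim_Kr^*+\zeta$. Also $I(D)\le r^*+4\zeta$, since $\Gamma\ge0$. By (3) and (4),

$$\operatorname{Reg}(\tilde g)\lesssim_Kr^*+\zeta+\sqrt{\frac{(r^*+\zeta)S}{n\log n}}.$$

Take expectations. ∎

### C.1 Auxiliary lemmas

**Lemma C.1.** $U(D)-I(D)\le\langle u\wedge v\rangle\le K^2\big(U(D)-I(D)\big)$.

*Proof.* Let $\pi\in\Pi$ have kernel $\eta$. We have $\sum_y(\eta_y-q_{yz})=0$ and $\mathbb E[\eta_y-q_{yz}\mid Z=z]=0$. Writing $\phi=-2+\int_{-2}^2\mathbf 1[\phi>t]\,dt$ gives

$$\mathbb E_\pi D-I(D)=\Big\langle\mathbb E\big[(\eta_y-q_{yz})\mathbf 1[Z=z,\ \phi_{yz}>t]\big]\Big\rangle.$$

The integrand is at most $v$. It also equals $\mathbb E[(q_{yz}-\eta_y)\mathbf 1[Z=z,\ \phi_{yz}\le t]]$, which is at most $u$. This proves the first inequality.

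For the second, choose in each pattern a label $y\ne y_z$ maximizing $\int u_{yz}\wedge v_{yz}\,dt$. Write $\alpha=q_{yz}$ and $\beta=q_{y_zz}\ge1/K$. Let $\chi$ indicate the upper $\alpha/(\alpha+\beta)$ fraction of $\phi_{yz}(X)$ given $Z=z$, with a fractional value at ties. Set

$$\eta_y=(\alpha+\beta)\chi,\qquad\eta_{y_z}=(\alpha+\beta)(1-\chi),$$

and $\eta_{y'}=q_{y'z}$ for all other labels. This kernel defines an element of $\Pi$. Its integrand is $\min\{u,\beta v\}\ge(u\wedge v)/K$ for the chosen $y$, and zero for the others. Keeping only the best $y$ loses at most another factor $K$. ∎

**Lemma C.2.** *Let $A,B$ be independent Poisson variables with means $\alpha,\beta$. For every integer $\ell\ge0$,*

$$\min\{\alpha,\beta,(\ell+1)\alpha\beta\}\lesssim\mathbb ET_\ell(A,B)\le2\min\{\alpha,\beta,(\ell+1)\alpha\beta\}.$$

*Proof.* We may assume $x=\alpha+\beta>0$. The Poisson identity $\mathbb E[ABf(A+B-2)]=\alpha\beta\,\mathbb Ef(A+B)$ gives

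$$\mathbb ET_\ell=\frac{\alpha\beta}{x}\,e^{-x}\sum_{j\ge1}\frac{x^j}{j!}\Big[1-(-1)^j\binom\ell j\Big]=\frac{\alpha\beta}x\big[1-e^{-x}\mathsf L_\ell(x)\big],$$

where $\mathsf L_\ell$ is the Laguerre polynomial. By [16, (5.4.1)],

$$e^{-x}\mathsf L_\ell(x)=\mathbb E\,J_0(2\sqrt{xW}),\qquad W\sim\operatorname{Gamma}(\ell+1,1).$$

The Bessel function $J_0(s)=\pi^{-1}\int_0^\pi\cos(s\sin\theta)\,d\theta$ is less than $1$ for $s>0$, tends to zero at infinity, and equals $1-s^2/4+O(s^4)$ near zero. Together with $1-\cos s\le\min\{2,s^2/2\}$, these facts give

$$\min\{1,s\}\lesssim1-J_0(2\sqrt s)\le2\min\{1,s\}.$$

Jensen's inequality gives $\mathbb E\min\{1,xW\}\le\min\{1,x(\ell+1)\}$. The reverse holds up to a constant, because $\mathbb P(W\ge(\ell+1)/2)\ge1/8$ by Paley–Zygmund. Finally, $(\alpha\wedge\beta)/2\le\alpha\beta/x\le\alpha\wedge\beta$. ∎

**Lemma C.3.** *If $\log M\le\sqrt n$, then, with the maximum over differences of models,*

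$$\mathbb E\max_D\big(|\hat\Gamma(D)-\Gamma(D)|-\Gamma(D)/2\big)_+\lesssim K\sqrt{(\log M)/n}.$$

*Proof.* Split $\hat\Gamma=\hat\Gamma_0+\hat\Gamma_1$ according to $T_\ell=T_0+(T_\ell-T_0)$, where $T_0=AB/(A+B-1)$ for $AB>0$.

Increasing either count by one changes $T_0$ by an amount in $[0,1]$. Adding an observation therefore changes $\hat\Gamma_0$ by at most $8K/n$. Conditionally on $N$, McDiarmid's inequality bounds the expected maximal deviation from $\mathbb E[\hat\Gamma_0\mid N]$ by $O(K\sqrt{N\log M}/n)$. For every $D$, this conditional mean is $(8K/n)$-Lipschitz in $N$. Since $N$ has mean and variance $n/2$,

$$\mathbb E\max_D|\hat\Gamma_0-\mathbb E\hat\Gamma_0|\lesssim K\sqrt{(\log M)/n}.$$

Next write $\hat\Gamma_1=\sum_zV_z$, where $V_z$ is the contribution of pattern $z$. These terms are independent by Poisson splitting. We have $|T_\ell-T_0|\le2^\ell T_0$. The difference vanishes unless $A+B\le\ell+1$, in which case $T_0\le\ell$. Hence $|V_z|\le b_n\triangleq8K\ell2^\ell/n$. Lemma C.2 gives $\mathbb ET_0\lesssim\mathbb ET_\ell$, so

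$$\sum_z\mathbb EV_z^2\le b_n\sum_z\mathbb E|V_z|\lesssim b_n2^\ell\,\Gamma.$$

By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$|\hat\Gamma_1-\mathbb E\hat\Gamma_1|\le C\sqrt{b_n2^\ell\Gamma x}+2b_nx\le\Gamma/2+C'b_n2^\ell x$$

for absolute constants $C,C'$. A union bound and integration show that the expected maximal excess over $\Gamma/2$ is $O(K\ell4^\ell(\log M)/n)$. This has the required order, because $\ell4^\ell\le8^\ell\le n^{1/4}$ and $\log M\le\sqrt n$. ∎

## D Proof of the lower bound

**Proof of Theorem 3.1.** We describe a feature point by the pair of predictions that two classifiers $(h^+,h^-)$ make there.

First, $\mathfrak R\ge r$. Take one pattern in which labels $0$ and $1$ are equally likely, with points $(0,1),(1,0),(0,0)$ of masses $r/2,r/2,1-r$. Both classifiers then have regret $r$.

**Parameters:** Set

$$d=\lfloor\log_2M\rfloor,\quad s=\Big\lfloor\frac{S-1}d\Big\rfloor,\quad k=\max\{K-2,1\},\quad\lambda=\frac{4n}d,\quad\delta=\frac1{10\sqrt\lambda},\quad\varrho=r+\delta,$$

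$$J=\lceil\log_2(400\lambda)\rceil,\qquad V=\frac J{12\lambda},\qquad b=\frac V{4J^2},\qquad\theta=\min\{1,sb\}.$$

Then $\varrho\asymp\rho$, $k\asymp K$ and $\theta\gtrsim\min\{1,S/(n\log n)\}$. For a small absolute constant $c\le1/4$, let

$$q=c\min\{1/k,\ \sqrt{\varrho\theta/k},\ \theta\},\qquad\tau=q/s\le cb.$$

If $k\theta<\sqrt{k\varrho\theta}$, then $\sqrt{k\varrho\theta}<\varrho$. Thus in all cases $\varrho+kq\gtrsim\min\{1,\varrho+\sqrt{k\varrho\theta}\}$. It suffices to prove $\mathfrak R\gtrsim\varrho+kq$.

**The problem:** The labels are $0,\dots,K-1$, and $1,\dots,k$ are called *rare*. Put $*=K-1$ if $K\ge3$, and $*=0$ if $K=2$. There is one *clean* pattern, in which $Y=0$. There are also $d$ blocks of $s$ patterns. In these patterns each rare label has probability $q$, and label $0$ has probability $1-kq$. Unused patterns receive no mass.

Each block has its own feature points:

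- In the clean pattern, it has points $(0,1)$ and $(1,0)$ of masses $m^+$ and $m^-$.
- In each of its patterns $z$, it has a point $(0,0)$ of mass $1/s$.
- In each of its patterns $z$ and for each rare $y$, it has points $(y,*)$ and $(*,y)$ of masses $v^+_{yz}$ and $v^-_{yz}$.

For $\sigma\in\{+,-\}^d$, the classifier $h_\sigma$ follows $h^{\sigma_j}$ on block $j$. These $2^d\le M$ classifiers form $\mathcal H$. We normalize the masses at the end, and meanwhile extend $L,U$ to finite measures by homogeneity.

Within one block, let $D$ be the accuracy metric of $h^+$ minus that of $h^-$, and let $p_z$ be the mass of pattern $z$. Define

$$G^\pm=\sum_{y,z}\min\{qp_z,v_{yz}^\pm\},\qquad\Xi=\mathbf 1[K=2]\,\Big|\sum_{y,z}(v^+_{yz}-v^-_{yz})\Big|.$$

Under a coupling, let $a^+$ be the total mass on the points $(y,*)$ at which the rare prediction is correct. Define $a^-$ likewise for the points $(*,y)$. Then $0\le a^\pm\le G^\pm$, and $a^+=G^+$ is feasible. The integral of $D$ is

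$$\begin{cases}m^+-m^-+a^+-a^-,&K\ge3,\\ m^+-m^-+2(a^+-a^-)-\sum(v^+-v^-),&K=2.\end{cases}$$

In both cases,

$$L(D)\ge m^+-m^--2G^--\Xi,\qquad U(D)\ge G^++m^+-m^--2G^--\Xi.\tag{5}$$

**Two priors on a block:** Take $\nu_\pm$ from Lemma D.1 below. Under the prior $\mathsf Q_+$, set $(m^+,m^-)=(1+\delta,1)$ and draw all $v^\pm_{yz}\sim\nu_\pm$ independently. The prior $\mathsf Q_-$ exchanges the masses carrying the superscripts $+$ and $-$. Under $\mathsf Q_+$, consider the event

$$\mathcal E=\Big\{\sum(v^++v^-)\le1,\quad G^+\ge kq/2,\quad2G^-+\Xi\le\varrho/2\Big\}.$$

The first sum has mean at most $4ks\tau=4kq\le4c$. For the second condition, note that $qp_z\ge\tau$ and that each $v^+_{yz}$ equals $\tau$ with probability at least $1-2c$. That condition therefore fails with probability at most $4c$.

For the third condition, use

$$\min\{qp_z,v^-_{yz}\}\le q\,(p_z-v^-_{yz})\mathbf 1[v^-_{yz}>0]+qv^-_{yz}.$$

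The variable $p_z-v^-_{yz}$ is independent of $v^-_{yz}$ and has mean at most $2/s$. Also $\mathbb P(v^-_{yz}>0)\le2\tau/b\le2q/\theta$. Summing over the $ks$ cells gives

$$\mathbb EG^-\le6kq^2/\theta\le6c^2\varrho.$$

If $K=2$, independence and equality of the means give

$$\mathbb E\Xi^2\le4s\tau V=\frac{qJ}{3\lambda}\lesssim c\varrho^2.$$

Here we used $q\le c\sqrt\varrho$ and $J/\lambda\lesssim\lambda^{-3/4}\lesssim\varrho^{3/2}$, with constants independent of $c$. By Markov's inequality, we can fix $c$ so that $\mathsf Q_+(\mathcal E)\ge0.95$.

On $\mathcal E$, the block has mass in $[3,5]$, and (5) yields

$$U(-D)\le r/2,\qquad U(D)\ge(kq+\delta-r)/2.\tag{6}$$

The mirror-image statements hold under $\mathsf Q_-$.

**Indistinguishability:** Suppose each point is observed a Poisson number of times, independently, with mean $\lambda$ times its mass. The $i$th moments of $\nu_+$ and $\nu_-$ agree for $i\le J$. For larger $i$, they differ by at most $2\tau V^{i-1}$. Expand $e^{-\lambda v}(\lambda v)^j/j!$ in powers of $v$ and sum over $j$. This bounds the total variation distance between the two mixed Poisson laws by

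$$\frac12\sum_{i>J}\frac{(2\lambda)^i}{i!}\,2\tau V^{i-1}\le2\lambda\tau\sum_{i\ge J}\Big(\frac{eJ}{6i}\Big)^i\le4\lambda\tau\,2^{-J}.$$

The $2ks$ points of random mass thus contribute at most $8\lambda kq\,2^{-J}\le0.02$. The counts at the two clean points have total Kullback–Leibler divergence $\lambda\delta\log(1+\delta)\le0.01$. By Pinsker's inequality, they contribute at most $0.08$. Conditioning each prior on its good event adds at most $0.1$ in total. Under the conditioned priors, the observations from a block are therefore at total variation distance at most $0.2$.

**Combining the blocks:** Draw $\sigma^*$ uniformly from $\{+,-\}^d$. Draw the masses in block $j$ from the conditioned prior $\mathsf Q_{\sigma_j^*}$, independently over blocks. The resulting measure $\mu$ has total mass $|\mu|\in[3d,5d]$. Let $P_{X,Z}=\mu/|\mu|$.

The clean pattern admits only one coupling, and the other patterns belong to separate blocks. Hence

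$$\operatorname{Reg}(h_\sigma)=\frac1{|\mu|}\sum_{j=1}^d\big(U_j(-\sigma_jD_j)\big)_+,$$

where $U_j,D_j$ refer to the unnormalized block $j$. By (6), $\operatorname{Reg}(h_{\sigma^*})\le r$, so every generated problem has $r^*\le r$. Each coordinate with $\sigma_j\ne\sigma_j^*$ contributes at least $(kq+\delta-r)_+/(10d)$ to the regret.

The full Poisson sample has mean size $\lambda|\mu|\ge12n$. It has fewer than $n$ points with probability at most $2^ne^{-6n}<0.01$. Otherwise, $n$ of its points chosen in random order form an i.i.d. sample from $P_{X,Z}$, to which any selection rule can be applied.

The other blocks carry no information about $\sigma_j^*$, so every test of this sign from the Poisson sample errs with probability at least $(1-0.2)/2=0.4$. Every selection rule therefore gets each sign wrong with probability at least $0.39$. Summing over blocks, as in Assouad's method, gives

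$$\mathfrak R\ge0.039\,(kq+\delta-r).$$

Together with $\mathfrak R\ge r$, this proves $\mathfrak R\gtrsim kq+\varrho$. ∎

### D.1 Auxiliary lemma

**Lemma D.1.** *Let $J\ge1$ be an integer, $V>0$, $b=V/(4J^2)$ and $0<\tau\le b$. There are probability measures $\nu_\pm$ on $[0,V]$ whose first $J$ moments agree, whose common mean is at most $2\tau$, and which satisfy*

$$\nu_+(\{\tau\})\ge1-2\tau/b,\qquad\nu_-(\{0\})\ge1-2\tau/b.$$

*Proof.* For a polynomial $Q$ of degree at most $J$, Markov's polynomial inequality states that $\|Q'\|_{[0,V]}\le(2J^2/V)\|Q\|_{[0,V]}$ in supremum norm. Hence $\|Q\|_{[0,V]}\le\|Q\|_{[b,V]}+\frac12\|Q\|_{[0,V]}$, and so $|Q(\tau)|\le2\|Q\|_{[b,V]}$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[b,V]$, of total variation norm at most $2$, with $\int Q\,d\omega=Q(\tau)$ for all such $Q$. Put $\psi(dv)=(\tau/v)\,\omega(dv)$. Then

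$$\int v^j\,d\psi=\tau^j\quad(1\le j\le J),\qquad\int v\,d|\psi|\le2\tau,\qquad\int d|\psi|\le\epsilon\triangleq2\tau/b.$$

Let $\psi=\psi^+-\psi^-$ be the Jordan decomposition, and let $\delta_\tau$ be the unit mass at $\tau$. Take $\nu_+=(\delta_\tau+\psi^-)/(1+\epsilon)$ and $\nu_-=\psi^+/(1+\epsilon)$, and complete each to a probability measure by adding mass at zero. The three displayed properties of $\psi$ give the matching moments, the bound on the mean, and the bounds on the atoms, respectively. ∎
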